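# Optimal Subdivisions for Interval Branch-and-Bound on Random LTS Instances

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Adaptive-LTS algorithm of Mount, Netanyahu, Piatko, Silverman, and Wu approximates the least trimmed squares (LTS) estimator by branch-and-bound. It subdivides the space of slopes into boxes, and it bounds the cost within a box by replacing each data point with an interval. We determine how much can be gained by using other cells.

Suppose that there are $n$ points and $k$ slopes, that a fixed fraction of the points is trimmed, and let $L=\min(k,\ln(n/k))$. We consider independent random points with bounded densities and fourth moments, with $n/k$ large and $\varepsilon$ small. With high probability, certifying a $(1+\varepsilon)$-approximation within distance $\sqrt\varepsilon$ of the optimum takes $(\Omega(L/\varepsilon))^{k/2}$ cells, whatever their shapes. For normal errors, bounded marginal densities, and $n$ at least a large multiple of $k/\varepsilon^2$, we give a subdivision by hyperplanes into $(O(L/\varepsilon))^{k/2}$ cells, times a factor logarithmic in the size of the initial cell. Its cells have $O(n)$ facets, and this is necessary: as $k\to\infty$, polytopes with $o(n)$ facets require $(k/\varepsilon)^{(1/2-o(1))k}$ cells. For Gaussian data with fixed $\varepsilon$ and $k\ll n\le e^{\sqrt k}$, we also find the exact constant in the base of the optimal bound.

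**Keywords:** Robust estimation, least trimmed squares estimator, branch-and-bound, lower bounds, convex geometry

## 1 Introduction

Let $P$ consist of $n$ points $(x_i,y_i)\in\mathbb R^d$, where $x_i\in\mathbb R^k$ and $k=d-1$. Given a slope vector $\beta\in\mathbb R^k$, let $b_i(\beta)=y_i-\beta\cdot x_i$. The hyperplane with slope $\beta$ and intercept $t$ then has residuals $b_i(\beta)-t$. Fix $0<q<1$, and let $h=\lceil qn\rceil$. The *LTS cost* $\Delta_\beta$ is the sum of the $h$ smallest squared residuals, minimized over $t$. Rousseeuw's *LTS estimator* [15] is given by a slope $\beta^*$ of minimum cost $\Delta^*$.

In fixed dimension the estimator can be computed in $O(n^{d+1})$ time [11]. The usual method in practice is Fast-LTS [16], which comes with no error bound. To supply one, Mount *et al.* [12] introduced Adaptive-LTS, which subdivides an initial box $W$ of slopes into smaller boxes.

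Their lower bound makes sense for any nonempty compact set $C\subset\mathbb R^k$, and we call any such set a *cell*. Let $I_i(C)$ be the smallest interval containing $\{b_i(\beta):\beta\in C\}$. The *interval bound* is

$$\Delta^-(C)\;=\;\min_{t}\ \min_{|H|=h}\ \sum_{i\in H}\operatorname{dist}(t,I_i(C))^2 .$$

With residual tolerance $\varepsilon$ and no quantile tolerance, a cell is killed when its bound exceeds the best cost found so far, divided by $1+\varepsilon$. We therefore call $C$ *killable* if $\Delta^-(C)>\Delta^*/(1+\varepsilon)$, and we call a cover of $W$ by killable cells an *$\varepsilon$-certificate*. A run that kills all its cells after $s$ splits produces a certificate of size $s+1$.

Mount *et al.* bound the time for one split, but not the number of splits. In their experiments good fits are usually found early, while the lower bound rises more slowly as the dimension grows. On a four-dimensional data set it is still zero after 500 stages. One may ask whether better cells, splitting rules, or processing orders would remove the difficulty. Let $N(\varepsilon)$ be the minimum size of an $\varepsilon$-certificate. Let $N_m(\varepsilon)$ be the minimum when each cell must be a polytope defined by at most $m$ halfspaces.

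**The inputs.** Fix a constant $A\ge1$. We say that $P$ is *regular* if its points are independent, not necessarily identically distributed, and satisfy the following conditions.

(i) Each $x_i$ has density at most $A^k$, and $\mathbb E\|x_i\|^4\le A^4k^2$.

(ii) For some fixed $\beta^\circ$ and $t^\circ$, each error $e_i=b_i(\beta^\circ)-t^\circ$ has conditional density at most $A$ given $x_i$, and $\mathbb E e_i^4\le A^4$.

Examples are the Gaussian linear model, the HYPERPLANE+UNIFORM data of [12], and any point set in $[-1,1]^d$ whose coordinates are perturbed by independent Gaussians of fixed variance. A regular input is *standard* if, in addition, each $e_i$ is $N(0,1)$ and independent of $x_i$, and $u\cdot x_i$ has density at most $A$ for every unit vector $u$.

**Results.** Let $L=\min(k,\ln(n/k))$. In Section 3 we show that $N(\varepsilon)\ge(cL/\varepsilon)^{k/2}$ with high probability on regular inputs. This assumes that $n/k$ is large, $\varepsilon$ is small, and $W$ contains the ball of radius $\sqrt\varepsilon$ about $\beta^*$. In Section 4 we give an algorithm for standard inputs with $n\ge c_0k/\varepsilon^2$. It matches this bound up to the value of $c$ and a factor logarithmic in the size of $W$.

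That algorithm uses cells with up to $2n+2k$ facets. In Section 5 we show, under the assumptions of Section 3, that

$$N_m(\varepsilon)\;\ge\;c^k\,(k/\varepsilon)^{(1/2-O(m/n))k}.$$

Consider standard inputs with a small fixed $\varepsilon$ and $k^2\le n\le k^{O(1)}$, and ignore factors of $2^{O(k)}$ and the size of $W$. A change of cells reduces their number from $k^{k/2}$ to $(\ln k)^{k/2}$, and no further. Simplices and rotated boxes give no improvement, and no tree of hyperplane splits of depth $o(n)$ improves the exponent $k/2$.

In Section 6 we show that the same dependence on $k$ is needed merely to obtain a positive lower bound. This holds with arbitrary outliers, provided that a fraction greater than $q$ of the points is regular, and it holds for a relaxation stronger than the interval bound. Section 7 finds the exact constant for Gaussian data. All these lower bounds concern certificates that relax each point separately. They are not lower bounds for the LTS problem itself (see Section 8).

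**Earlier work.** A factor of $\varepsilon^{-k/2}$ is familiar in global optimization as the *cluster problem* for first-order bounds. The analyses of Du and Kearfott [4] and Wechsung *et al.* [20] count boxes near a smooth minimum. Our concern is the dependence on $k$ and $n$ when the cells may be fitted to the data. Pointwise bounds on boxes are also used for truncated losses by Lauer [9] and Huang *et al.* [7]. For penalized LTS, Meng *et al.* [10] branch on outlier indicators and prove a bound of $O(n^{d+1})$ nodes. Lower bounds for general branching rules are known in integer programming [3].

The quantity $L$ comes from the volume of an intersection of $n$ slabs, studied by Carl and Pajor [1] and Gluskin [5]. Paouris and Pivovarov [13] used rearrangement to bound the volume of the convex hull of random points with bounded densities. We follow their strategy, but we need an estimate for all large subsets of the points simultaneously.

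## 2 Certificates and Narrow Bodies

In this section we show that a small certificate yields a convex body that has large volume but is narrow in the directions of many data points.

Constants, including those in $O$-notation, may depend on $q$ and $A$, and on the fixed parameters $\eta$ and $\delta$ where these appear. Outside Section 7 they never depend on $n$, $k$, $m$, or $\varepsilon$. The values of $c$ and $c_0$ may change between statements. We always assume that $n\ge c_0k$ for a sufficiently large $c_0$.

Let $B(r)$ be the ball of radius $r$ about the origin. We have $\operatorname{vol}B(1)\le(2\pi e/k)^{k/2}$. For a set $K$, let $\operatorname{rad}(K)$ be the radius of the ball with the same volume. A *symmetric body* is a convex body with $K=-K$, and a *symmetric slab* is a set $\{v:|a\cdot v|\le1\}$. Let $\operatorname{ext}_K(x)=\max_{v\in K}v\cdot x$. We call $K$ *$(\eta,w)$-narrow* if $\operatorname{ext}_K(x_i)\le w$ for at least $\eta n$ indices $i$.

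Taking the convex hull of a cell does not change its intervals, so in lower bounds we assume that cells are convex. Shrinking a cell cannot decrease $\Delta^-$.

We use the *VC inequality* in the following form. For $n$ independent points and a family of ranges of VC dimension at most $c\xi^2n$, with probability at least $1-e^{-\xi^2n/2}$ the number of points in every range is within $\xi n$ of its expectation. (See [19]. The proof by symmetrization and bounded differences does not need identical distributions.) Also, by Chebyshev's inequality, with probability at least $1-2/n$ a regular input satisfies

$$\sum_i\|x_i\|^2\le2A^2nk\qquad\text{and}\qquad\Delta^*\le\sum_ie_i^2\le2A^2n. \tag{1}$$

**Lemma 1** *Assume the first inequality of (1). If $N$ convex cells cover $\beta_0+B(r)$, then one of them contains a set $\beta+K$, where $K\subseteq[-r,r]^k$ is a symmetric body,*

$$\operatorname{rad}(K)\ge\frac{r}{4N^{1/k}},\qquad\text{and}\qquad\sum_i((\beta-\beta_0)\cdot x_i)^2\le4A^2nr^2 .$$

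*If the cell is defined by $m$ halfspaces, then $K$ is an intersection of $m+k$ symmetric slabs.*

**Proof**: Let $D$ be the convex set of points $\beta\in\beta_0+B(r)$ that satisfy the second inequality. The average of its left side over the ball is at most $(r^2/k)\sum_i\|x_i\|^2\le2A^2nr^2$. Hence $D$ has at least half the volume of the ball, and $\operatorname{rad}(D)\ge r/2$.

Choose a cell $C$ for which $C'=C\cap D$ has volume at least $\operatorname{vol}(D)/N$. As in Stein [18], we use the identity

$$\int\operatorname{vol}\big((C'-\beta)\cap(\beta-C')\big)\,d\beta\;=\;2^{-k}\operatorname{vol}(C')^2 .$$

The integrand vanishes outside $C'$, so it is at least $2^{-k}\operatorname{vol}(C')$ for some $\beta\in C'$. If $\beta\pm v\in C'$, then $\|v\|\le r$. Thus $K=(C-\beta)\cap(\beta-C)\cap[-r,r]^k$ has at least this volume. □

**Lemma 2** *There are constants $c_1\ge1$ and $0<\varepsilon_0\le1/2$ such that a regular input has the following property with probability $1-O(1/n)$. If $0<\varepsilon\le\varepsilon_0$ and $N$ killable cells cover $\beta^*+B(\sqrt\varepsilon)$, then the body $K$ given by Lemma 1 is $(q/4,c_1\varepsilon)$-narrow.*

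**Proof**: Let $a=q/(8A)$. For any fixed hyperplane, the expected number of residuals in $[-a,a]$ is at most $2aAn=qn/4$. By the VC inequality, we may assume that no hyperplane has more than $h/2$ such residuals. We also assume (1). Set $c_1=24A^2/(qa)$, $\varepsilon_0=a/c_1$, and $w=c_1\varepsilon\le a$.

Let $\beta+K\subseteq C$ be as in Lemma 1. The optimal hyperplane is a least squares fit to its own inliers. By the normal equations,

$$\Delta_\beta\;\le\;\Delta^*+\sum_i((\beta-\beta^*)\cdot x_i)^2\;\le\;\Delta^*+4A^2n\varepsilon .$$

Let $t$ and $H$ attain $\Delta_\beta$, and let $r_i=b_i(\beta)-t$. Suppose that $K$ is not $(q/4,w)$-narrow. Then at least $h/4$ indices in $H$ have both $|r_i|>a$ and $\operatorname{ext}_K(x_i)>w$. For each of these, $\operatorname{dist}(t,I_i(C))^2\le(|r_i|-w)^2\le r_i^2-aw$. For the other indices the distance is at most $|r_i|$. Therefore

$$\Delta^-(C)\;\le\;\Delta^*+4A^2n\varepsilon-\frac{qnaw}{4}\;=\;\Delta^*-2A^2n\varepsilon\;\le\;(1-\varepsilon)\Delta^*,$$

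and $C$ is not killable, a contradiction. □

## 3 Cells of Arbitrary Shape

Our first theorem applies to all cells, including overlapping ones chosen with full knowledge of the data and the optimum.

**Theorem 1** *Let $P$ be regular, with $n\ge c_0k$. With probability $1-O(1/n)$, for every $0<\varepsilon\le\varepsilon_0$ and every $W\supseteq\beta^*+B(\sqrt\varepsilon)$,*

$$N(\varepsilon)\;\ge\;(cL/\varepsilon)^{k/2}.$$

The theorem is a consequence of the following bound on narrow bodies.

**Lemma 3** *Fix $0<\eta<1$, and let $x_1,\dots,x_n$ be independent with densities at most $A^k$, where $n\ge c_0k$. With probability at least $1-2^{-n}$, for every $w>0$, every $(\eta,w)$-narrow symmetric body has $\operatorname{rad}(K)=O(w/\sqrt L)$.*

Lemmas 1–3 together give $\sqrt\varepsilon/(4N^{1/k})=O(\varepsilon/\sqrt L)$, which is Theorem 1. To prove Lemma 3 we use three known results.

- *Stochastic Blaschke–Santaló inequality* [2, Theorem 1.2]. Let $Z_1,\dots,Z_s$ be independent with densities at most 1. For every $V>0$, the probability that $\{v:|v\cdot Z_i|\le1\text{ for all }i\}$ has volume at least $V$ is largest when each $Z_i$ is uniform in the centered ball of volume 1.
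- *Sudakov's inequality* [19]. If $v_1,\dots,v_M$ have mutual distances at least $\rho$ and $G$ is a standard Gaussian vector, then $\mathbb E\max_jv_j\cdot G\ge c\rho\sqrt{\ln M}$.
- *Latała's inequality* [8]. For a log-concave random vector $Z$ and a seminorm $f$ with $\mathbb Ef(Z)>0$, we have $\Pr[f(Z)\le\tau\,\mathbb Ef(Z)]=O(\tau)$, with an absolute constant.

**Proof of Lemma 3**: Let $s=\lceil\eta n\rceil$ and $\rho=c_2/\sqrt L$, where $c_2$ is chosen below. For a set $S$ of $s$ indices, let

$$Q_S=\{v:|v\cdot Ax_i|\le1\text{ for all }i\in S\}.$$

Every $(\eta,w)$-narrow symmetric body lies in $AwQ_S$ for some $S$. There are at most $2^n$ sets $S$, so it suffices to show that $\Pr[\operatorname{rad}(Q_S)\ge\rho]\le4^{-n}$. The vectors $Ax_i$ have densities at most 1. We may therefore replace them with independent points $Z_1,\dots,Z_s$ that are uniform in the ball of volume 1.

We first reduce $Q_S$ to a few of its points. Let $M=\min(2^k,\lfloor\sqrt{n/k}\rfloor)$, so that $\ln M\ge L/3$. If $\operatorname{rad}(Q_S)\ge\rho$, then fewer than $2^k$ balls of radius $\rho/2$ cannot cover $Q_S$. Hence $Q_S$ contains points $v_1,\dots,v_M$ at mutual distances at least $\rho/2$. Let $f(x)=\max_j|v_j\cdot x|$. The set $\{f\le1\}$ contains all of $Z_1,\dots,Z_s$.

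Let $Z$ be a fresh uniform point of the ball. Since $\mathbb E\|Z\|\ge c\sqrt k$, rotational invariance and Sudakov's inequality give

$$\mathbb Ef(Z)\;=\;\frac{\mathbb E\|Z\|}{\mathbb E\|G\|}\,\mathbb Ef(G)\;\ge\;c\rho\sqrt L\;=\;c\,c_2 .$$

Fix an integer $\ell$ with $(3/\ell)^\eta\le1/8$. Call an intersection of $M$ symmetric slabs *light* if it contains $Z$ with probability at most $1/\ell$. By Latała's inequality, $\{f\le1\}$ is light once $c_2$ is large enough.

It remains to bound the probability $\pi$ that some light set contains $Z_1,\dots,Z_s$. Extend the sample to $\ell s$ points. If such a set exists, then by Markov's inequality it contains at most $2s$ of the new points with probability at least $1/2$. Thus, with probability at least $\pi/2$, some intersection of $M$ slabs contains the first $s$ points and at most $3s$ points in all.

Now condition on the unordered sample. By Sauer's lemma, intersections of $2M$ halfspaces cut out at most $\Pi=(e\ell n/k)^{4Mk}$ subsets of it. Since $Mk\le\sqrt{nk}$ and $n/k$ is large, $\Pi\le2^{n-1}$. A given subset of size at most $3s$ contains the first $s$ points of a random ordering with probability at most $(3/\ell)^s\le8^{-n}$. Therefore $\pi\le2\Pi\,8^{-n}\le4^{-n}$. □

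## 4 An Optimal Subdivision Algorithm

In this section we match Theorem 1 by recursive splitting along hyperplanes. Besides axis-parallel hyperplanes, we use hyperplanes orthogonal to the vectors $x_i$.

**Theorem 2** *Let $P$ be standard, $0<\varepsilon\le1$, and $n\ge c_0k/\varepsilon^2$. With probability $1-O(1/n)-e^{-c\varepsilon^2n}$ the following holds. Given any cube $W$ of circumradius $R$ that contains $\beta^*$, the algorithm below finds a fit of cost at most $(1+\varepsilon)\Delta^*$, together with an $\varepsilon$-certificate, after evaluating at most*

$$(O(L/\varepsilon))^{k/2}\,\ln(2+R)$$

*cells. Each cell is defined by at most $2n+2k$ halfspaces.*

**Slicing a cube.** Consider a cube of circumradius $\rho$. Let $\lambda=\rho\sqrt{2L/k}$ and $u_i=x_i/\|x_i\|$. We maintain a collection of *pieces*, each with an *anchor* point. Initially the cube is the only piece, and its anchor is its center.

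For $i=1,\dots,n$, we replace each piece, with anchor $\alpha$, by its nonempty intersections with the slabs

$$(2j-1)\lambda\;\le\;u_i\cdot(\beta-\alpha)\;\le\;(2j+1)\lambda,\qquad j\in\mathbb Z .$$

The anchor of a new piece is the point of its slab nearest to $\alpha$. (It need not lie in the piece.) The analysis is that of the perceptron mistake bound, which Zhang [21] used in a similar way to bound covering numbers.

**Lemma 4** *Slicing produces at most $e^{5k}$ pieces. If (1) holds, then every piece $C$ and every $\beta\in C$ satisfy*

$$\sqrt{\Delta_\beta}\;\le\;\sqrt{\Delta^-(C)}+4A\rho\sqrt{Ln}.$$

**Proof**: A final piece is determined by its slab indices $(j_1,\dots,j_n)$. Fix a point $\beta$ in the piece. Step $i$ projects the anchor onto a convex set containing $\beta$, and moves it by at least $|j_i|\lambda$. Its squared distance from $\beta$ therefore decreases by at least $|j_i|\lambda^2$. It follows that $\sum_i|j_i|\le\rho^2/\lambda^2=k/(2L)$.

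If $L=k$, all the indices are zero. Otherwise, let $\theta=k/n=e^{-L}$. The number of index sequences is at most

$$\theta^{-k/(2L)}\Big(\sum_{j\in\mathbb Z}\theta^{|j|}\Big)^{n}\;\le\;e^{k/2}(1+4\theta)^n\;\le\;e^{5k}.$$

The interval $I_i(C)$ has length at most $2\lambda\|x_i\|$. Hence $|b_i(\beta)-t|\le\operatorname{dist}(t,I_i(C))+2\lambda\|x_i\|$ for all $t$. By (1), $\sum_i4\lambda^2\|x_i\|^2\le16A^2\rho^2Ln$. The second claim follows from the triangle inequality, applied to the $t$ and $H$ that attain $\Delta^-(C)$. □

**The search.** Initially $W$ is the only active cube. Each round consists of the following steps.

(1) [Slice:] Slice every active cube. For each piece, compute $\Delta^-$ and the cost of one of its points. (The intervals and the point are found by linear programming.) Let $\widehat\Delta$ be the least cost seen so far.

(2) [Test:] If every piece has $\Delta^->\widehat\Delta/(1+\varepsilon)$, stop.

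(3) [Refine:] Retire each cube whose pieces all have $\Delta^->\widehat\Delta$. For every other cube, discard its pieces and replace it with its $2^k$ subcubes of half the side length.

A cube containing $\beta^*$ is never retired, so on termination $\widehat\Delta\le(1+\varepsilon)\Delta^*$. The pieces of the retired cubes and of the last round form an $\varepsilon$-certificate. To bound their number, we need to know that the cost grows away from $\beta^\circ$.

For nonnegative numbers $a_1,\dots,a_n$, the sum of the squares of the $h$ smallest equals

$$\int_0^\infty2s\,\big(h-\#\{i:a_i\le s\}\big)_+\,ds. \tag{2}$$

Let $\phi$ be the standard normal density, let $F(s)=\int_{-s}^s\phi$, and define

$$\psi(a)=\int_0^\infty2s\,\big(q-F(s+a)\big)_+\,ds\qquad(a\ge0). \tag{3}$$

**Lemma 5** *Under the assumptions of Theorem 2, with probability at least $1-e^{-c\varepsilon^2n}$ we have $\Delta^*=\Theta(n)$, and every $\beta$ satisfies $\Delta_\beta\ge\Delta^*+cn\|\beta-\beta^\circ\|^2-\varepsilon n$.*

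**Proof**: We may take $\beta^\circ=0$ and $t^\circ=0$. Let $\xi$ be a sufficiently small constant times $\varepsilon$. For large $c_0$ we have $1/n\le\xi$. By the VC inequality, we may assume that every count $\#\{i:|b_i(\beta)-t|\le s\}$ is within $\xi n$ of its expectation. Applying (2) to the errors gives

$$\Delta^*/n\;\le\;\int_0^\infty2s\,(q+2\xi-F(s))_+\,ds\;\le\;\psi(0)+\varepsilon/2 .$$

The probability $\Pr[|e_i-\mu|\le s]$ is even in $\mu$, and its derivative with respect to $\mu$ is $-2\phi(s)e^{-\mu^2/2}\sinh(s\mu)$. So it is always at most $F(s)$. Define $s_1$ by $F(s_1)=q/2$. For $s\in[s_1/2,s_1]$, the probability is at most $F(s)-c\min(1,\mu^2)$.

By the bound on marginal densities, $|\beta\cdot x_i+t|\ge\|\beta\|/(4A)$ with probability at least $1/2$. Substituting $\mu=\beta\cdot x_i+t$ and using (2), we obtain

$$\Delta_\beta/n\;\ge\;\int_0^\infty2s\,(q-\xi-F(s))_+\,ds+c\min(1,\|\beta\|^2).$$

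The integral is at least $\max(\psi(0)/2,\ \psi(0)-\varepsilon/2)$. This proves that $\Delta^*=\Theta(n)$, and it proves the second claim when $\|\beta\|$ is at most any given constant.

For larger $\beta$, let $s=q\|\beta\|/(8A)$. Each residual lies in $[-s,s]$ with probability at most $2As/\|\beta\|=q/4$. Hence at most $h/2$ residuals do so, and $\Delta_\beta\ge hs^2/2=\Omega(n\|\beta\|^2)$. Since $\Delta^*=O(n)$, this proves the claim when $\|\beta\|$ exceeds a suitable constant. □

**Proof of Theorem 2**: Assume (1) and the conclusion of Lemma 5. Consider a round whose cubes have circumradius $\rho$. Let $\nu=\rho\sqrt L$ and $\mu=4A\nu\sqrt n$.

By Lemma 4, every piece has $\sqrt{\Delta^-}\ge\sqrt{\Delta^*}-\mu$. The same lemma, applied to a piece containing $\beta^*$, gives $\widehat\Delta^{1/2}\le\sqrt{\Delta^*}+\mu$. Since $\Delta^*=\Theta(n)$, the algorithm stops if $\nu\le c\varepsilon$.

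Otherwise, each cube that is refined contains a point $\beta$ with $\sqrt{\Delta_\beta}\le\sqrt{\Delta^*}+2\mu$. By Lemma 5 and $\nu>c\varepsilon$, the whole cube lies within distance $O(\max(\sqrt\nu,\nu))$ of $\beta^\circ$. The cubes have disjoint interiors and volume $(2\rho/\sqrt k)^k$. Comparing volumes, the number that are refined is at most

$$\big(O(\sqrt L)\cdot\max(1,\nu^{-1/2})\big)^k .$$

Each of them produces at most $2^ke^{5k}$ pieces in the next round. The rounds with $c\varepsilon<\nu<1$ contribute a geometric series with sum $(O(L/\varepsilon))^{k/2}$. There are $O(\ln(2+R)+\ln L)$ rounds with $\nu\ge1$, and each contributes $(O(L))^{k/2}$. Since $\ln L\le k$, the bound follows. □

The same proof applies with $k$ in place of $L$, in which case slicing leaves each cube intact. Thus $(O(k/\varepsilon))^{k/2}\ln(2+R)$ cubes suffice.

## 5 Cells with Few Facets

The cells of Section 4 use two halfspaces for every data point. We now show that a linear number of facets is needed to improve on the exponent achieved by cubes.

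**Theorem 3** *Let $P$ be regular, with $n\ge c_0k$, and let $0<\varepsilon\le\varepsilon_0$ and $m>k$. With probability $1-O(1/n)$, for every $W\supseteq\beta^*+B(\sqrt\varepsilon)$,*

$$N_m(\varepsilon)\;\ge\;c^k\,(k/\varepsilon)^{\left(\frac12-\frac{88m}{qn}\right)k}.$$

*In particular, $N_m(\varepsilon)\ge(ck/\varepsilon)^{k/2}$ if $m\le n/\ln(k/\varepsilon)$.*

Starting from a box, a tree of hyperplane splits of depth $D$ has $m\le2k+D$, so the theorem applies to all shallow trees. Its proof replaces Lemma 3 with a stronger bound for polytopes.

**Lemma 6** *Fix $0<\eta<1$, and let $x_1,\dots,x_n$ be independent with densities at most $A^k$. Let $p\ge k$ and $T\ge\max(2,k)$. With probability at least $1-2^{-n}$, for every $w>0$, every $(\eta,w)$-narrow body $K\subseteq B(wT)$ that is an intersection of $p$ symmetric slabs satisfies*

$$\operatorname{rad}(K)\;=\;O\big(w\,T^{11p/(\eta n)}/\sqrt k\big).$$

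To derive Theorem 3, apply the lemma to the body of Lemma 2, with $\eta=q/4$, $w=c_1\varepsilon$, $T=k/\varepsilon$, and $p=m+k\le2m$. This body lies in $B(\sqrt{k\varepsilon})\subseteq B(wT)$. We obtain $\sqrt\varepsilon/(4N^{1/k})=O(\varepsilon\,T^{88m/(qn)}/\sqrt k)$, as required.

**Proof of Lemma 6**: The set $Y=\{x:\operatorname{ext}_K(x)\le w\}$ is $w$ times the polar of $K$. It has the form $\operatorname{conv}(\pm a_1,\dots,\pm a_p)$, it contains $B(1/T)$, and it contains at least $\eta n$ of the $x_i$. The Blaschke–Santaló inequality states that $\operatorname{rad}(K)\operatorname{rad}(Y)\le w$. Let $\tau=4^{-1/\eta}\,T^{-11p/(\eta n)}$. It suffices to show that every such $Y$ has volume greater than $(\tau/3A)^k$, since then $\operatorname{rad}(Y)\ge c\tau\sqrt k$.

Suppose that $\operatorname{vol}(Y)\le(\tau/3A)^k$. Round each $a_j$ to a nearest point $a_j'$ of the lattice $T^{-2}\mathbb Z^k$, and let $Y'=\operatorname{conv}(\pm a_1',\dots,\pm a_p')$. Each point moves by at most $1/(2T)$, so in every direction the extent changes by at most half its value. Therefore

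$$Y\subseteq2Y'\subseteq3Y .$$

In particular, $\operatorname{vol}(2Y')\le(\tau/A)^k\le1$, and $T^2Y'$ contains the unit coordinate vectors.

We count the polytopes $Y'$ that can arise. Form the integer matrix $[\,I\mid T^2a_1'\mid\cdots\mid T^2a_p'\,]$. Any $k$ of its columns, together with their negatives, span a cross-polytope inside $T^2Y'$. Hence every $k\times k$ minor has absolute value at most $k!\,T^{2k}\le\Gamma$, where $\Gamma=T^{3k}$.

Let $\Gamma_j$ be the largest absolute value of a $k\times k$ minor among the first $k+j$ columns. These are integers with $1=\Gamma_0\le\dots\le\Gamma_p\le\Gamma$, so there are at most $\Gamma^p$ such sequences. Fix a sequence and the first $k+j-1$ columns, and choose among those columns a basis that attains $\Gamma_{j-1}$. By Cramer's rule, the coordinates of the next column in this basis have absolute value at most $\Gamma_j/\Gamma_{j-1}$.

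The basis generates a sublattice of index $\Gamma_{j-1}\le\Gamma$, and each of its cosets contains at most $(3\Gamma_j/\Gamma_{j-1})^k$ such vectors. Multiplying over $j$, the ratios telescope, and the number of polytopes is at most

$$\Gamma^p\cdot\Gamma^p\,3^{kp}\,\Gamma^k\;\le\;(3T^9)^{kp}\;\le\;T^{11kp}.$$

For each of these polytopes, $2Y'$ contains any given $x_i$ with probability at most $\tau^k$. It therefore contains at least $\eta n$ of the points with probability at most $2^n\tau^{k\eta n}\le2^{-n}T^{-11kp}$. A union bound completes the proof. □

## 6 Outliers and a Stronger Relaxation

The dependence on $k$ does not arise from a demand for high accuracy, and it persists when the intervals are replaced with a tighter relaxation of each point. For a convex cell $C$, define the *hull bound* to be the minimum of $\sum_iz_i(b_i(\beta_i')-t)^2$ subject to

$$t\in\mathbb R,\quad z\in[0,1]^n,\quad\sum_iz_i=h,\quad\beta,\beta_i',\beta_i''\in C,\quad\beta=z_i\beta_i'+(1-z_i)\beta_i'' .$$

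For each intercept and each point, this takes the exact convex hull over $C$ of the two alternatives "inlier" and "outlier." The hull bound lies between $\Delta^-(C)$ and $\min_{\beta\in C}\Delta_\beta$.

**Theorem 4** *Fix $0<\delta\le1-q$, and let $n\ge c_0k$ and $m>k$. Let $P$ consist of a regular set of at least $(q+\delta)n$ points and arbitrary further points. With probability $1-O(1/n)$, every cover of $\beta^\circ+B(1)$ by convex cells with positive hull bounds has at least $(cL)^{k/2}$ cells. If each cell is defined by at most $m$ halfspaces, then the cover has at least $c^k(2k)^{(1/2-O(m/n))k}$ cells.*

**Proof**: Assume (1) for the regular points, and apply Lemma 1 to them with $\beta_0=\beta^\circ$ and $r=1$. We obtain $\beta+K\subseteq C$. The residuals $r_i=b_i(\beta)-t^\circ$ of the regular points satisfy $\sum r_i^2\le2(2A^2n)+2(4A^2n)=12A^2n$. Hence at most $\delta n/4$ of them exceed $a=A\sqrt{48/\delta}$ in absolute value. Let $w=4a/\delta$.

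Suppose that $K$ is not $(\delta/4,w)$-narrow for the regular points. Then there is a set $S$ of at least $(q+\delta/2)n$ indices with $|r_i|\le a$ and $\operatorname{ext}_K(x_i)>w$. Let $z=h/|S|$. Since $h\le(q+\delta/4)n$, we have $z/(1-z)\le4/\delta$. For $i\in S$, choose $v_i\in K$ with $v_i\cdot x_i=w$, and set

$$z_i=z,\qquad\beta_i'=\beta+\frac{r_i}{w}v_i,\qquad\beta_i''=\beta-\frac{z}{1-z}\cdot\frac{r_i}{w}v_i .$$

Both points lie in $\beta+K$, and $b_i(\beta_i')=t^\circ$. For $i\notin S$, set $z_i=0$ and $\beta_i'=\beta_i''=\beta$. This solution is feasible and has value zero, a contradiction.

Thus $K$ is narrow, and $\operatorname{rad}(K)\ge1/(4N^{1/k})$. The two claims follow by applying Lemmas 3 and 6 to the regular points, with $T=2k$ and $p=m+k$. Passing to the regular points changes $n$ and $L$ by constant factors only. □

Every cell killed by Adaptive-LTS has a positive lower bound, so Theorem 4 applies for all residual and quantile tolerances. If $W\supseteq\beta^\circ+B(1)$, the overall lower bound stays at zero until the stated number of cells has been created.

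## 7 The Exact Constant for Gaussian Data

For Gaussian data we can close the gap between Theorems 1 and 2. Let $\zeta=F^{-1}(q)$. The function $\psi$ of (3) is continuous, strictly decreasing on $[0,\zeta]$, and zero from $\zeta$ on. Define

$$\Lambda\;=\;\max_{0<a\le\zeta}\ \frac{1-(1+\varepsilon)\psi(a)/\psi(0)}{a^2}.$$

**Theorem 5** *Fix $q$ and $\varepsilon>0$. Let the $x_i$ and $e_i$ be independent standard Gaussians, and let $W=\beta^\circ+B(k)$. If $k\to\infty$, $n/k\to\infty$, and $n\le e^{\sqrt k}$, then with probability tending to 1,*

$$N(\varepsilon)\;=\;\Big((2\Lambda+o(1))\ln\frac nk\Big)^{k/2}.$$

Expanding $\psi$ at zero gives $\varepsilon\Lambda\to(\psi'(0)/2\psi(0))^2$ as $\varepsilon\to0$. For $q=1/2$ this limit is about $5.18$.

In the proof we take $\beta^\circ=0$ and $t^\circ=0$, and all estimates hold with probability tending to 1. Note that $L=\ln(n/k)$. Let $\sigma(r)=\sqrt{1+r^2}$. For a fixed $\beta$, the values $b_i(\beta)$ are centered Gaussians with standard deviation $\sigma=\sigma(\|\beta\|)$. Let $J_i=b_i(\beta)+[-a\sigma,a\sigma]$.

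By the VC inequality, the number of $J_i$ within distance $s\sigma$ of $t$ is at most $n(F(s+a)+o(1))$, with equality when $t=0$. This is uniform in $\beta$, $a$, $s$, and $t$. By (2), we obtain two estimates.

(a) If $I_i(C)\supseteq J_i$ for all but $o(n)$ indices, then $\Delta^-(C)\le n\sigma^2(\psi(a)+o(1))$.

(b) If $I_i(C)\subseteq J_i$ for all $i$, then $\Delta^-(C)\ge n\sigma^2(\psi(a)-o(1))$.

Applied to single points, these give $\Delta^*=n(\psi(0)+o(1))$. Define $a(r)\in(0,\zeta)$ and $w(r)$ by

$$\sigma(r)^2\,\psi(a(r))=\frac{\psi(0)}{1+\varepsilon},\qquad w(r)=a(r)\,\sigma(r).$$

Intuitively, $w(r)$ is the largest half-length that the intervals can have at distance $r$ from the true slope. As $r$ increases, $a(r)$ increases to $\zeta$. Since $r^2/w(r)^2=(1-\sigma(r)^{-2})/a(r)^2$, we have $\Lambda=\sup_{r>0}r^2/w(r)^2$.

**The lower bound.** Fix $r>0$, $w>w(r)$, and a small $\eta>0$. Let

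$$M=\lceil(n/k)^{1-\eta}\rceil,\qquad\rho=\frac{w}{(1-2\eta)\sqrt{2L}} .$$

Let $C\subseteq B(r)$ be convex and killable, and let $\beta\in C$. We claim that there are no unit vectors $u_1,\dots,u_M$, with pairwise inner products at most $\eta$, such that every $\beta+\rho u_j$ lies in $C$.

Suppose that there are. Let $x$ be a standard Gaussian vector, and let $g_0,\dots,g_M$ be independent standard normals. By Slepian's inequality [19], $\max_ju_j\cdot x$ stochastically dominates $\sqrt\eta\,g_0+\sqrt{1-\eta}\max_{j\ge1}g_j$, which is $(1-\eta+o(1))\sqrt{2L}$ in probability. Thus the polyhedron $\{x:\rho\,u_j\cdot x\le w\text{ for all }j\}$ has Gaussian measure $o(1)$, and so does its negative.

Intersections of $M$ halfspaces have VC dimension $O(kM\ln M)=o(n)$. Hence these two polyhedra contain $o(n)$ of the $x_i$, uniformly in the $u_j$. For every other index, $I_i(C)\supseteq b_i(\beta)+[-w,w]$. Since $\sigma^2\psi(w/\sigma)$ is nondecreasing in $\sigma$, estimate (a) gives

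$$\Delta^-(C)/n\;\le\;\sigma(r)^2\,\psi(w/\sigma(r))+o(1).$$

This is smaller than $\psi(0)/(1+\varepsilon)$ by a constant, so $C$ is not killable. The claim is proved.

Next we cover $C$ by small balls. Consider a ball of radius $\lambda>\rho$ centered at $\beta\in C$. Take a maximal family of unit vectors $u_j$ with pairwise inner products at most $\eta$ and $\beta+\rho u_j\in C$. It has fewer than $M$ members.

Let $\beta+v\in C$ with $\rho<\|v\|\le\lambda$. By convexity and maximality, $v\cdot u_j>\eta\|v\|$ for some $j$, and so

$$\|v-\eta\lambda u_j\|^2\;\le\;\|v\|^2-2\eta^2\lambda\|v\|+\eta^2\lambda^2\;\le\;(1-\eta^2)\lambda^2 .$$

The last step holds because the middle expression is convex in $\|v\|\in[0,\lambda]$ and $\eta^2\le1/2$. The part of $C$ in our ball is therefore covered by $M$ balls of radius $\max(\rho,\lambda\sqrt{1-\eta^2})$. It remains covered when their centers are projected onto $C$.

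Starting with $\lambda=2r$ and repeating $O(\ln L)$ times, we cover $C$ by $M^{O(\ln L)}=e^{o(k)}$ balls of radius $\rho$. Hence at least $e^{-o(k)}(r/\rho)^k$ killable cells are needed to cover $B(r)$. Letting $\eta\to0$ and $w\to w(r)$, and taking the supremum over $r$, proves the lower bound.

**The upper bound.** Fix a small $\eta>0$, and now let $\rho=(1-\eta)/\sqrt{2L}$. Our cells will be scaled translates of

$$K=\{v\in B(2\rho):|v\cdot x_i|\le1\text{ for all }i\}.$$

We estimate its volume through Gaussian measure, as in [5]. Let $G$ have distribution $N(0,\rho^2I/k)$. We may assume that $\|x_i\|^2\le(1+\eta)k$ for all $i$, and then

$$\Pr[|G\cdot x_i|>1]\le\exp\big(-k/(2\rho^2\|x_i\|^2)\big)\le(k/n)^{1+\eta}.$$

Šidák's inequality [17] says that a symmetric convex set and a symmetric slab are nonnegatively correlated under a centered Gaussian measure. Therefore

$$\Pr[G\in K]\;\ge\;\tfrac34\big(1-(k/n)^{1+\eta}\big)^n\;=\;e^{-o(k)}.$$

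On the other hand, $\Pr[\|G\|\le(1-\eta)\rho]=e^{-\Omega(k)}$. A centered ball has the largest Gaussian measure among sets of its volume, so $\operatorname{rad}(K)\ge(1-\eta)\rho$.

Let $r_0=0$ and $r_j=\eta(1+\eta)^{j-1}$ for $j\ge1$. Then $O(\ln k)$ shells $r_j\le\|\beta\|\le r_{j+1}$ cover $W$. Let $s_j=(1-\eta)w(r_j)$. If $\beta+s_jK$ meets shell $j$, then $\sigma(\|\beta\|)\ge(1-2\rho\zeta)\sigma(r_j)$. For large $k$, the intervals of this cell therefore have half-length at most $s_j\le(1-\eta/2)\,a(r_j)\,\sigma(\|\beta\|)$.

The difference $\psi((1-\eta/2)a)-\psi(a)$ is bounded below by a positive constant for $a\in[a(0),\zeta]$. By (b), $\Delta^-(\beta+s_jK)/n$ exceeds $\psi(0)/(1+\varepsilon)$ by a constant, uniformly in $j$. So the cell is killable.

By a theorem of Rogers and Zong [14], a convex body $D$ can be covered by $O(k\ln k)\operatorname{vol}(D-K')/\operatorname{vol}(K')$ translates of a convex body $K'$. The number of cells needed for shell $j$ is thus at most

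$$O(k\ln k)\left(\frac{r_{j+1}/s_j+2\rho}{(1-\eta)\rho}\right)^{k}.$$

We have $r_{j+1}/s_j\le\frac{1+\eta}{1-\eta}\sqrt\Lambda$ for $j\ge1$, and also for $j=0$ when $\eta$ is small. Summing over the shells and letting $\eta\to0$ completes the proof of Theorem 5. □

## 8 Concluding Remarks

We have determined, for the random inputs considered here, how far Adaptive-LTS can be improved by changing its cells. The algorithm of Section 4 serves to show that the lower bound is tight. We have not implemented it, and we make no claim about its speed in low dimensions.

Further improvement requires a different kind of lower bound, and a simple one is available, in the spirit of edge-concave underestimators [6]. Take a point $\beta$ in an axis-parallel cube of circumradius $\rho$. Round its coordinates independently to a vertex, preserving their means. For any fixed intercept and set of inliers, the expected cost rises by at most $(\rho^2/k)\sum_i\|x_i\|^2$. The least cost of a vertex, minus this quantity, is therefore a lower bound for the cube.

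Suppose that the search of Section 4 uses this bound, samples the vertices, and omits slicing. Under the assumptions of Theorem 2, it stops once $\rho^2\le c\varepsilon$. Before that, Lemma 5 places every refined cube within distance $O(\rho)$ of $\beta^\circ$. It thus uses $2^{O(k)}\ln(2+R/\varepsilon)$ cubes. The superexponential growth in Theorems 1 and 4 comes from relaxing the points one at a time.

Two questions remain. The certificates of Theorem 5 consist of overlapping cells, and we do not know whether recursive splitting can attain the same constant. It would also be interesting to find the exact ratio $m/n$ at which polytopes begin to improve on the exponent $k/2$.

## References

[1] B. Carl and A. Pajor. Gelfand numbers of operators with values in a Hilbert space. *Invent. Math.*, 94:479–504, 1988.

[2] D. Cordero-Erausquin, M. Fradelizi, G. Paouris, and P. Pivovarov. Volume of the polar of random sets and shadow systems. *Math. Ann.*, 362:1305–1325, 2015. arXiv:1311.3690.

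[3] S. S. Dey, Y. Dubey, and M. Molinaro. Lower bounds on the size of general branch-and-bound trees. arXiv:2103.09807, 2021.

[4] K. Du and R. B. Kearfott. The cluster problem in multivariate global optimization. *J. Global Optim.*, 5:253–265, 1994.

[5] E. D. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Math. USSR Sbornik*, 64:85–96, 1989.

[6] M. M. F. Hasan. An edge-concave underestimator for the global optimization of twice-differentiable nonconvex problems. *J. Global Optim.*, 71:735–752, 2018.

[7] T. Huang, L. Peng, X. Zhang, T. Guan, J. Dong, H. Li, L. Kneip, and Y.-H. Liu. Global truncated loss minimization for robust and threshold-resilient geometric estimation. arXiv:2603.14796, 2026.

[8] R. Latała. On the equivalence between geometric and arithmetic means for log-concave measures. In *Convex Geometric Analysis*, volume 34 of *MSRI Publications*, pages 123–127. Cambridge University Press, 1999.

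[9] F. Lauer. Global optimization for low-dimensional switching linear regression and bounded-error estimation. arXiv:1707.05533, 2017.

[10] X. Meng, A. Gómez, and R. Mazumder. Computation of least trimmed squares: A branch-and-bound framework with hyperplane arrangement enhancements. arXiv:2604.11584, 2026.

[11] D. M. Mount, N. S. Netanyahu, C. D. Piatko, R. Silverman, and A. Y. Wu. On the least trimmed squares estimator. *Algorithmica*, 69:148–183, 2014.

[12] D. M. Mount, N. S. Netanyahu, C. D. Piatko, R. Silverman, and A. Y. Wu. A practical approximation algorithm for the LTS estimator. Draft of July 12, 2013.

[13] G. Paouris and P. Pivovarov. Small-ball probabilities for the volume of random convex sets. *Discrete Comput. Geom.*, 49:601–646, 2013.

[14] C. A. Rogers and C. Zong. Covering convex bodies by translates of convex bodies. *Mathematika*, 44:215–218, 1997.

[15] P. J. Rousseeuw. Least median of squares regression. *Journal of the American Statistical Association*, 79:871–880, 1984.

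[16] P. J. Rousseeuw and K. Van Driessen. Computing LTS regression for large data sets. *Data Min. Knowl. Discov.*, 12:29–45, 2006.

[17] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association*, 62:626–633, 1967.

[18] S. Stein. The symmetry function in a convex body. *Pacific J. Math.*, 6:145–148, 1956.

[19] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[20] A. Wechsung, S. D. Schaber, and P. I. Barton. The cluster problem revisited. *J. Global Optim.*, 58:429–438, 2014.

[21] T. Zhang. Covering number bounds of certain regularized linear function classes. *J. Mach. Learn. Res.*, 2:527–550, 2002.
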